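# Sketching for Least Squares with Arbitrary Nonconvex Regularizers: A Square Law under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative sketching is known to converge geometrically for regularized least squares when the objective is convex. We show that convexity can be dropped when the response contains Gaussian noise and the sketched problems are solved globally. For every design and every regularizer, one Gaussian sketch with $O(D^2)$ rows makes the Iterative SRO algorithm of Yang and Li converge geometrically to the exact global minimizer, with any fixed probability below one. Here $D$ is an effective dimension, a version of the degrees of freedom that is maximized over larger noise levels. The proof rests on a dimension-free theorem about the shape of a nonconvex objective around its global minimizer.

The square is necessary. For best subset selection with $s$ of $d$ variables in the sparse linear model, order $s^2\log^2(ed/s)$ rows suffice for every design, and Iterative SRO needs that many for the identity design when $d\ge Cs$. For a suitable regularizer, every algorithm based on matrix–vector products needs order $D^2/\log D$ products. We also show that on i.i.d. Gaussian designs with order $s^2\log^2(ed/s)$ samples, iterative hard thresholding converges geometrically to the exact best subset estimator, with no condition on the signal strength.

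## 1. Introduction

Sketching replaces a large optimization problem by a small random one. We consider the regularized least squares problem

$$
\min_{\beta\in\mathbb R^d} f(\beta)=\tfrac12\|y-X\beta\|_2^2+h(\beta), \tag{1}
$$

where $X\in\mathbb R^{n\times d}$ has rank $r$ and $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is a regularizer. Infinite values encode constraints.

Building on the Iterative Hessian Sketch [2], Yang and Li [1] proposed Sketching for Regularized Optimization (SRO). It draws $P\in\mathbb R^{\tilde n\times n}$ and solves

$$
\min_{\beta\in\mathbb R^d}\ \tfrac12\|PX\beta\|_2^2-\langle y,X\beta\rangle+h(\beta). \tag{2}
$$

Iterative SRO repeats this step around the current estimate, always with the same $P$. Writing $\|u\|_X=\|Xu\|_2$, the goal is the relative-error bound

$$
\|\beta^{(N)}-\beta^*\|_X\le\rho^N\|\beta^*\|_X, \tag{3}
$$

where $\beta^*$ solves (1), $\beta^{(N)}$ is the $N$-th iterate and $0<\rho<1$.

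Yang and Li prove (3) when $h$ is convex, and when the subdifferential of $h$ has Lipschitz constant below $\sigma_{\min}^2(X)$. In both cases $f$ is convex. Their results for the SCAD and MCP penalties assume that $f$ is convex along sparse directions. This leaves out problems with competing local minima, such as best subset selection.

For such problems (3) fails in the worst case. Let $X=I_2$, let $h$ restrict $\beta$ to $\{e_1,e_2\}$, and let $y=(\eta,0)$. For any Gaussian sketch size, (2) returns the wrong point with probability tending to $1/2$ as $\eta\downarrow0$. This example depends on a near-tie. We show that the noise of the usual regression model controls all near-ties at once, and we determine the resulting sketch size.

### 1.1 Contributions and Main Results

The results assume Gaussian noise in $y$. They are stated in terms of an effective dimension $D$ (Definition 2.1). It equals $r$ for ordinary least squares, and it is $O(s\log(ed/s))$ for best subset selection with an $s$-sparse signal.

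First, we prove that for every $X$ and $h$, with probability at least $1-\delta$,

$$
\|\beta-\beta^*\|_X^2\le \frac{CD}{\delta}\,\bigl(f(\beta)-f(\beta^*)\bigr)\qquad\text{for all }\beta .
$$

Theorem 3.1 is stronger. It bounds the Gaussian width of all the error vectors together, each normalized by its objective gap.

Second, we prove (3) for every regularizer with $\tilde n=O(D^2/(\rho\delta)^2)$, provided that the sketched problems are solved globally (Theorem 4.1). The algorithm is unchanged, and no eigenvalue condition is needed.

Third, we show that the square cannot be removed. For best subset selection, the sketch size of Iterative SRO is sharp up to constants (Theorem 5.2). For a suitable finite constraint set, no algorithm based on matrix–vector products saves more than a logarithmic factor (Theorem 6.1).

Fourth, on i.i.d. Gaussian designs the global solver can be replaced by the proximal map of $h$ (Theorem 5.3). In particular, iterative hard thresholding converges to the exact best subset estimator when the signal is $s$-sparse and $n\gtrsim s^2\log^2(ed/s)$.

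These results differ from earlier ones in what is being approximated. Solution approximation with a sketch size linear in a dimension parameter is known for convex constraints [2] and for ridge regression [3]. For sparse regression, $\Theta(s\log(d/s)/\varepsilon^2)$ rows give a $(1+\varepsilon)$-approximation of the *cost* [4], which does not identify the minimizer. Projected gradient methods for nonconvex constraints are known to reach a noise-sized neighborhood of the *true signal* [5, 6]. The exact guarantees for best subset algorithms that we know of, such as [7], assume a minimum signal strength.

The idea that random linear perturbations break ties is classical. It appears in the isolation lemma [8], in winner-gap bounds for discrete optimization [9], and in generic quadratic growth for semialgebraic problems [10]. The rolling theorem of Schütt and Werner [11] is a dimension-dependent geometric relative. To our knowledge, the dimension-free width bound of Theorem 3.1 is new. Its proof combines the Gaussian rotation of Maurey and Pisier [12] with the Hardy–Littlewood maximal inequality. The instance in Theorem 6.1 is modeled on the random energy model [13].

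### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dom}h=\{\beta:h(\beta)<\infty\}$. The indicator of a set is $0$ on the set and $+\infty$ elsewhere. The letters $C,c$ denote positive absolute constants that may change between occurrences. For a set $T$ and a standard Gaussian vector $g$, let

$$
\gamma(T)=\mathbb E\sup_{v\in T}|\langle g,v\rangle| .
$$

Every $v\in T$ satisfies $\|v\|\le2\gamma(T)$. A *Gaussian sketch* has i.i.d. $\mathcal N(0,1/\tilde n)$ entries and is independent of $y$.

## 2. The SRO Algorithm and the Effective Dimension

**Algorithm 1 (Iterative SRO [1]).** Set $\beta^{(0)}=0$. For $t=1,\dots,N$, let $\beta^{(t)}$ be a global minimizer of

$$
\tfrac12\|PX(\beta-\beta^{(t-1)})\|^2-\langle y-X\beta^{(t-1)},X\beta\rangle+h(\beta).
$$

The first step is SRO. Up to an additive constant, the objective at step $t$ is

$$
\tilde f_t(\beta)=f(\beta)+\tfrac12(\beta-\beta^{(t-1)})^\top R\,(\beta-\beta^{(t-1)}),\qquad R=X^\top(P^\top P-I)X. \tag{4}
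$$

**Assumption 1.** The response is $y=\mu+\sigma z$, where $z\sim\mathcal N(0,I_n)$ and $\sigma>0$. The objects $X$, $\mu$ and $h\not\equiv+\infty$ are fixed. Problem (1) has a global minimizer for every response vector.

The mean $\mu$ is arbitrary, so the model may be misspecified. Write $f_{y'}$ for the objective (1) with response $y'$, and fix a minimizer $\beta^\circ$ of the noiseless objective $f_\mu$.

**Definition 2.1 (Effective dimension).** The gain from fitting a noise vector $\xi$ is

$$
\Phi(\xi)=f_{\mu+\xi}(\beta^\circ)-\min f_{\mu+\xi}
=\sup_\beta\bigl\{\langle\xi,X(\beta-\beta^\circ)\rangle-f_\mu(\beta)+f_\mu(\beta^\circ)\bigr\}. \tag{5}
$$

The effective dimension is

$$
D=\mathbb E\,\sup_{\tau\ge\sigma}\frac{2\Phi(\tau z)}{\tau^2}.
$$

The function $\Phi$ is finite, nonnegative and convex for every $h$, and $\Phi(0)=0$. For $h=0$ we have $D=r$. For $h=\frac\lambda2\|\cdot\|^2$ we have $D=\operatorname{tr}\,X(X^\top X+\lambda I)^{-1}X^\top$.

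Convexity gives $\Phi(\xi)\le\langle\xi,\nabla\Phi(\xi)\rangle\le\Phi(2\xi)$. Hence the degrees of freedom $\sigma^{-1}\mathbb E\langle z,X\beta^*\rangle$ of [14] lie between $\sigma^{-2}\mathbb E\Phi(\sigma z)$ and $\sigma^{-2}\mathbb E\Phi(2\sigma z)$. In this sense $D$ is a maximal version of the degrees of freedom.

To bound $D$, define, with the convention $0/0=0$,

$$
Z_X(x)=\sup_{\beta,\beta'\in\operatorname{dom}h}\frac{\langle x,X(\beta-\beta')\rangle}{\|\beta-\beta'\|_X}.
$$

**Proposition 2.2.** Under Assumption 1, if $h\ge0$, then

$$
D\le3\,\mathbb EZ_X(z)^2+4\sigma^{-2}\min f_\mu .
$$

We always have $\mathbb EZ_X(z)^2\le r$. If all vectors in $\operatorname{dom}h$ are $s$-sparse, then $\mathbb EZ_X(z)^2\le Cs\log(ed/s)$.

## 3. Approximation Error Bounds

Let $\beta^*$ be a global minimizer of $f=f_y$, and put $\omega(\beta)=\sqrt{2(f(\beta)-f(\beta^*))}$. The *normalized error set* is

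$$
\mathcal U=\{0\}\cup\Bigl\{\frac{X(\beta-\beta^*)}{\omega(\beta)}:\ 0<\omega(\beta)<\infty\Bigr\}.
$$

If $h$ is convex, $\mathcal U$ lies in the unit ball. In general, a distant point whose objective nearly ties with the minimum contributes a long vector to $\mathcal U$.

**Theorem 3.1.** Under Assumption 1, almost surely all global minimizers have the same fit $X\beta^*$. For every $\Lambda>0$,

$$
\Pr\bigl[\gamma(\mathcal U)^2>\Lambda\bigr]\le CD/\Lambda .
$$

Since $\|v\|\le2\gamma(\mathcal U)$ on $\mathcal U$, the next bound follows at once.

**Corollary 3.2.** Under Assumption 1, with probability at least $1-\delta$, every $\beta\in\operatorname{dom}h$ satisfies $\|\beta-\beta^*\|_X^2\le(CD/\delta)\,(f(\beta)-f(\beta^*))$.

**Remark 3.3.** For $D>0$, expanding the square turns Corollary 3.2 into

$$
h(\beta)\ge h(\beta^*)+\langle X^\top(y-X\beta^*),\beta-\beta^*\rangle-\tfrac12\Bigl(1-\frac{c\delta}{D}\Bigr)\|\beta-\beta^*\|_X^2 .
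$$

Yang and Li assume that the nonconvexity of $h$ is smaller than the curvature of the loss. Under Gaussian noise this holds automatically at the global minimizer, with a margin of order $1/D$.

## 4. Iterative SRO

**Theorem 4.1.** Suppose Assumption 1 holds, and let $\rho\in(0,1)$.

**(a)** If $P$ is a Gaussian sketch, then with probability at least $1-CD/(\rho\sqrt{\tilde n})$, every run of Algorithm 1 satisfies

$$
\|\beta^{(N)}-\beta^*\|_X\le\rho^N\|\beta^*\|_X\qquad\text{for all }N\ge1 .
$$

In particular, $\tilde n\ge CD^2/(\rho\delta)^2$ rows suffice for probability $1-\delta$.

**(b)** If $P$ is a fixed matrix with $\bigl|\|PX\beta\|^2-\|X\beta\|^2\bigr|\le\varepsilon\|X\beta\|^2$ for all $\beta$, the same conclusion holds with probability at least $1-C\varepsilon D/\rho$.

**Remark 4.2.** On these events every sketched objective is bounded below. The proof uses only $\tilde f_t(\beta^{(t)})\le\tilde f_t(\beta^*)$, so it covers any solver that achieves this inequality. It does not cover arbitrary critical points.

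Part (b) applies to every subspace embedding, including the sparse one used in [1], and it rests on quadratic growth alone. Distortion $1/D$ on a set of dimension $D$ would cost order $D^3$ Gaussian rows. The width bound in Theorem 3.1 reduces this to $D^2$.

## 5. Sketching for Sparse Signal Estimation

In this section $y=X\bar\beta+\sigma z$. *Best subset selection* is (1) with $h$ the indicator of $\{\|\beta\|_0\le s\}$.

### 5.1 Arbitrary Designs

Proposition 2.2 and Theorem 4.1 give the following result.

**Corollary 5.1.** Suppose Assumption 1 holds, $h\ge0$, and all vectors in $\operatorname{dom}h$ are $s$-sparse. Put $K=s\log(ed/s)+h(\bar\beta)/\sigma^2$. For every design $X$, a Gaussian sketch with $\tilde n\ge CK^2/(\rho\delta)^2$ rows gives (3) for all $N\ge1$, with probability at least $1-\delta$.

If $\bar\beta$ is $s$-sparse, best subset selection has $K=s\log(ed/s)$. Adding a SCAD or MCP penalty with fixed shape parameter and level $\lambda=O(\sigma\sqrt{\log d})$ gives $K=O(s\log d)$. No relation between the concavity of the penalty and the design is needed. The sketch size does not depend on $n$, on $r$ or on the size of $\bar\beta$.

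Some constraint is needed for this conclusion. If $h$ is bounded on all of $\mathbb R^d$ and $\tilde n<r$, then (2) is almost surely unbounded below.

The next theorem shows that the sketch size is sharp for this algorithm.

**Theorem 5.2.** Consider best subset selection with $X=I_d$, $d\ge Cs$ and $\bar\beta=0$. Let $P$ be a Gaussian sketch with $\tilde n\le cs^2\log^2(d/s)$ rows. With probability at least $1/3$, no run of Algorithm 1 converges to $\beta^*$.

### 5.2 Gaussian Designs

A Gaussian design is itself a sketch of the identity. This suggests reversing the roles and using $I$ in place of $X^\top X$. Iteration (4) with $R=I-X^\top X$ is proximal gradient descent with unit step:

$$
\beta^{(t)}\in\arg\min_\beta\ \tfrac12\bigl\|\beta-\beta^{(t-1)}-X^\top(y-X\beta^{(t-1)})\bigr\|^2+h(\beta). \tag{6}
$$

The normalized error set now depends on the random matrix, so a separate argument is required.

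**Theorem 5.3.** Let $X$ have i.i.d. $\mathcal N(0,1/n)$ entries, independent of $z$, and let $\sigma>0$. Let $\bar\beta$ and a lower semicontinuous $h\ge0$ be fixed. Put

$$
K=1+\mathbb EZ_I(g)^2+h(\bar\beta)/\sigma^2,\qquad g\sim\mathcal N(0,I_d).
$$

For all $\rho,\delta\in(0,1)$ there is a constant $C_{\rho,\delta}$ with the following property. If $n\ge C_{\rho,\delta}K^2$, then with probability at least $1-\delta$, problem (1) has a unique global minimizer $\beta^*$, and every run of (6) from every $\beta^{(0)}\in\operatorname{dom}h$ satisfies

$$
\frac{\|\beta^{(t)}-\beta^*\|^2}{C_{\rho,\delta}K}\le f(\beta^{(t)})-f(\beta^*)\le\rho^{2t}\bigl(f(\beta^{(0)})-f(\beta^*)\bigr).
$$

For best subset selection, (6) is iterative hard thresholding, and each step costs $O(nd)$ operations. It therefore converges geometrically to the exact best subset estimator once $n\gtrsim s^2\log^2(ed/s)$. This holds for every $s$-sparse $\bar\beta$, including signals whose coefficients are at or below the noise level.

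## 6. Complexity

With a Gaussian sketch, Algorithm 1 forms $PX$ by $\tilde n$ products with $X^\top$. Each iteration uses two further products and solves one problem with an $\tilde n\times d$ matrix. Relative error $\varepsilon$ thus takes $O(D^2+\log(1/\varepsilon))$ products, with constant success probability.

The following lower bound allows data-dependent sketches, adaptivity and unlimited computation.

**Theorem 6.1.** For each large integer $k$, let $d=k^5$ and $n=\lfloor k^2/(600\log k)\rfloor$. Let $X$ have i.i.d. $\mathcal N(0,2k/n)$ entries, and let $y\sim\mathcal N(0,I_n)$ be independent of $X$. There is a finite set $\mathcal C\subset\mathbb R^d$ containing $0$ such that, with $h$ its indicator:

**(a)** $D\le3k$ for every realization of $X$.

**(b)** Any randomized algorithm that knows $h$ and $y$, and makes at most $n/2$ adaptive queries $v\mapsto Xv$ or $u\mapsto X^\top u$, outputs a vector $\hat\beta$ with $\|\hat\beta-\beta^*\|_X\le\frac13\|\beta^*\|_X$ with probability $o(1)$ as $k\to\infty$.

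Consider all instances satisfying Assumption 1 with $D\le k$. The number of products needed for relative error $1/3$ with probability $2/3$ lies between $ck^2/\log k$ and $Ck^2$.

## 7. Conclusion

Under Gaussian noise, Iterative SRO with a global solver converges to the global minimizer for every regularizer. The sketch size is the square of the effective dimension, and this square is necessary in general.

Three limitations remain. The sketched problems can be computationally hard, and we avoid them only for Gaussian designs. The proofs use the Gaussian law of the noise. The lower bound against all algorithms concerns a specially chosen regularizer, while for best subset selection we prove sharpness only for Iterative SRO.

## References

[1] Y. Yang and P. Li. Sketching for convex and nonconvex regularized least squares with sharp guarantees. arXiv:2311.01806, 2023.

[2] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

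[3] J. Lacotte and M. Pilanci. Effective dimension adaptive sketching methods for faster regularized least-squares optimization. arXiv:2006.05874, 2020.

[4] T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn and D. P. Woodruff. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261, 2023.

[5] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.

[6] S. Oymak, B. Recht and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory*, 2018.

[7] J. Zhu, C. Wen, J. Zhu, H. Zhang and X. Wang. A polynomial algorithm for best-subset selection problem. *PNAS*, 2020.

[8] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[9] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

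[10] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.

[11] C. Schütt and E. Werner. The convex floating body. *Math. Scand.*, 1990.

[12] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[13] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[14] B. Efron. The estimation of prediction error: Covariance penalties and cross-validation. *JASA*, 2004.

[15] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[16] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

[17] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

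## Appendix: Proofs

Besides standard Gaussian concentration bounds, we use two known results.

**Fact 1 (Maximal inequality [15, Theorem 7.4]).** Let $\nu$ be a finite measure on $\mathbb R$. The set of $\theta$ with $\sup_{u>0}\nu((\theta,\theta+u])/u>\Lambda$ has Lebesgue measure at most $C\nu(\mathbb R)/\Lambda$.

**Fact 2 (Matrix deviation [16]).** Let $P$ be a Gaussian sketch, $T$ a fixed bounded set, and $u\ge0$. With probability at least $1-2e^{-u^2}$,

$$
\sup_{v\in T}\bigl|\|Pv\|-\|v\|\bigr|\le C\Bigl(\gamma(T)+u\sup_{v\in T}\|v\|\Bigr)\Big/\sqrt{\tilde n}.
$$

Apply Fact 2 to $(T+T)\cup(T-T)$, use $\|v\|\le2\gamma(T)$, and polarize. For $u\ge1$, with probability at least $1-2e^{-u^2}$,

$$
\sup_{v,v'\in T}|v^\top(P^\top P-I)v'|\le Cu^2\gamma(T)^2/\sqrt{\tilde n}. \tag{7}
$$

### A.1 Proofs for Sections 2 and 3

**Proof of Proposition 2.2.** Put $f^\circ=\min f_\mu$ and $Z=Z_X(z)$. For $\beta\in\operatorname{dom}h$, let $u=f_\mu(\beta)-f^\circ$. Since $h\ge0$,

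$$
\|\beta-\beta^\circ\|_X\le\|X\beta-\mu\|+\|X\beta^\circ-\mu\|\le2\sqrt{2f^\circ}+\sqrt{2u}.
$$

Maximizing over $u\ge0$ in (5) gives $\Phi(\tau z)\le2\sqrt{2f^\circ}\,\tau Z+\tau^2Z^2/2$. For $\tau\ge\sigma$, this implies $2\Phi(\tau z)/\tau^2\le3Z^2+4f^\circ/\sigma^2$.

The variable $Z$ is at most the norm of the projection of $z$ onto the range of $X$, so $\mathbb EZ^2\le r$. In the sparse case, $Z^2$ is bounded by the maximum of $\binom ds^2$ chi-square variables with at most $2s$ degrees of freedom. This maximum has mean at most $Cs\log(ed/s)$. ∎

**Proof of Theorem 3.1.** Assume $D<\infty$. Put

$$
F(x)=\Phi(\sigma x)/\sigma^2,\qquad M(x)=\sup_{\tau\ge1}2F(\tau x)/\tau^2,
$$

so that $\mathbb EM(z)=D$.

*Step 1: A dual description of $\mathcal U$.* The convex function $F$ is differentiable almost everywhere. By (5), each minimizer $\beta^*$ gives the subgradient $X(\beta^*-\beta^\circ)/\sigma$ of $F$ at $z$. Hence $X\beta^*$ is almost surely unique.

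At a point $z$ of differentiability, (5) also gives

$$
B_z(x):=F(z+x)-F(z)-\langle\nabla F(z),x\rangle
=\sup_\beta\Bigl\{\frac{\langle x,X(\beta-\beta^*)\rangle}{\sigma}-\frac{\omega(\beta)^2}{2\sigma^2}\Bigr\}.
$$

For $w>0$ we have $\sup_{t>0}(2a/t-w^2/t^2)=a_+^2/w^2$. Exchanging the two suprema yields

$$
W(z,g):=\sup_{t>0}\frac{2B_z(tg)}{t^2}=\sup_{v\in\mathcal U}\langle g,v\rangle_+^2 . \tag{8}
$$

Let $g$ be an independent copy of $z$. Steps 2 and 3 show that

$$
\Pr[W(z,g)>\Lambda]\le CD/\Lambda . \tag{9}
$$

*Step 2: The range $t\ge1$.* Convexity and $F\ge0$ give

$$
F(z+tg)\le\tfrac12F(2z)+\tfrac12F(2tg)\le M(z)+t^2M(g),
$$

$$
-\langle\nabla F(z),g\rangle\le F(z-g)\le M\bigl((z-g)/\sqrt2\bigr).
$$

Thus $\sup_{t\ge1}2B_z(tg)/t^2$ has mean at most $6D$, and Markov's inequality applies.

*Step 3: The range $t\le1$.* For each $\theta$, the pair

$$
z_\theta=z\cos\theta+g\sin\theta,\qquad g_\theta=-z\sin\theta+g\cos\theta
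$$

has the same law as $(z,g)$. We fix $(z,g)$ and bound the fraction of bad angles. By Fubini's theorem, we may assume that $F$ is differentiable at $z_\theta$ for almost every $\theta$.

Let $L$ be the largest of the four numbers $F(\pm5z)$, $F(\pm5g)$. Then $\mathbb EL\le50D$. The convex function $(a,b)\mapsto F(az+bg)$ takes values in $[0,L]$ on the disc of radius $3$. It is therefore $L$-Lipschitz on the disc of radius $2$.

Put $p(\theta)=F(z_\theta)$. Since $z_{\theta+\alpha}+z_{\theta-\alpha}=2z_\theta\cos\alpha$,

$$
p(\theta+\alpha)+p(\theta-\alpha)\ge2F(z_\theta\cos\alpha)\ge2p(\theta)-L\alpha^2 .
$$

So $q(\theta)=p(\theta)+L\theta^2/2$ is convex. Its second derivative $\nu$ is a nonnegative periodic measure with mass $2\pi L$ per period. Define

$$
\nu^*(\theta)=\sup_{0<u\le1}\nu((\theta,\theta+u])/u .
$$

At a point of differentiability and for $0<\alpha\le1$,

$$
p(\theta+\alpha)-p(\theta)-\alpha p'(\theta)\le\int_0^\alpha\nu((\theta,\theta+u])\,du\le\tfrac12\alpha^2\nu^*(\theta).
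$$

For $0<t\le1$, take $\alpha=\arctan t$. Then $z_\theta+tg_\theta=\sqrt{1+t^2}\,z_{\theta+\alpha}$ and $0\le t-\alpha\le t^2/3$. Also, $p'(\theta)=\langle\nabla F(z_\theta),g_\theta\rangle$ has absolute value at most $L$. Therefore

$$
B_{z_\theta}(tg_\theta)\le p(\theta+\alpha)+\tfrac12Lt^2-p(\theta)-tp'(\theta)\le\tfrac12t^2\bigl(\nu^*(\theta)+2L\bigr).
$$

Apply Fact 1 to $\nu$ restricted to $[0,4\pi)$. If $\Lambda\ge4L$, the fraction of $\theta\in[0,2\pi)$ with $\nu^*(\theta)+2L>\Lambda$ is at most $CL/\Lambda$. If $\Lambda<4L$, this bound is trivial. Taking expectations and using rotation invariance completes the proof of (9).

*Step 4: From the tail bound to the width.* Let $N(g)=\sup_{v\in\mathcal U}|\langle g,v\rangle|$. By (8), (9) and the symmetry of $g$, we have $\Pr[N(g)^2>\Lambda]\le CD/\Lambda$. By Markov's inequality, outside a set of $z$ of probability at most $CD/\Lambda$,

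$$
\Pr\nolimits_g\bigl[N(g)\le\sqrt\Lambda\,\bigr]\ge1/2 .
$$

Fix such a $z$. The median of $|\langle g,v\rangle|$ is at least $\frac23\|v\|$, so every $v\in\mathcal U$ has $\|v\|\le\frac32\sqrt\Lambda$. Thus $N$ is $\frac32\sqrt\Lambda$-Lipschitz. By the Gaussian Poincaré inequality, its standard deviation is at most $\frac32\sqrt\Lambda$. A mean exceeds a median by at most one standard deviation, so $\gamma(\mathcal U)\le\frac52\sqrt\Lambda$. Rescaling $\Lambda$ finishes the proof. ∎

### A.2 Proofs for Section 4

**Lemma A.1.** Let $R$ be symmetric, $\beta'\in\mathbb R^d$ and $\omega'\ge0$. Suppose that for all $\beta\in\operatorname{dom}h$, with $v=\beta-\beta^*$,

$$
|v^\top Rv|\le\tfrac\rho5\,\omega(\beta)^2,\qquad |v^\top R(\beta'-\beta^*)|\le\tfrac\rho5\,\omega(\beta)\,\omega' .
$$

Then $\tilde f(\beta)=f(\beta)+\frac12(\beta-\beta')^\top R(\beta-\beta')$ is bounded below, and $\tilde f(\beta)\le\tilde f(\beta^*)$ implies $\omega(\beta)\le\rho\omega'/2$.

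**Proof.** Both claims follow from

$$
\tilde f(\beta)-\tilde f(\beta^*)=\tfrac12\omega(\beta)^2+\tfrac12v^\top Rv-v^\top R(\beta'-\beta^*)\ge\tfrac25\omega(\beta)^2-\tfrac\rho5\omega(\beta)\omega' . \qquad∎
$$

**Proof of Theorem 4.1.** Condition on $y$ and put $\gamma=\gamma(\mathcal U)$. If $\gamma=0$, all feasible points have the same fit and there is nothing to prove. Otherwise let

$$
T=\mathcal U\cup\{\gamma X\beta^*/\|\beta^*\|_X\},
$$

omitting the last point if $X\beta^*=0$. Then $\gamma(T)\le2\gamma$. Put $\kappa=\sup_{v,v'\in T}|v^\top(P^\top P-I)v'|$.

Suppose $\kappa\le\rho/5$. Lemma A.1 applies to (4) with $\omega'=\|\beta^*\|_X/\gamma$ at the first step, and with $\omega'=\omega(\beta^{(t-1)})$ at later steps. Hence, for $N\ge1$,

$$
\|\beta^{(N)}-\beta^*\|_X\le2\gamma\,\omega(\beta^{(N)})\le2(\rho/2)^N\|\beta^*\|_X\le\rho^N\|\beta^*\|_X .
$$

It remains to bound $\Pr[\kappa>\rho/5]$.

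For (a), put $\Lambda=c\rho\sqrt{\tilde n}$ with $c$ small. If $\gamma^2\le\Lambda/j^2$ for an integer $j\ge1$, then (7) gives $\Pr[\kappa>\rho/5\mid y]\le2e^{-j^2}$. By Theorem 3.1,

$$
\Pr[\kappa>\rho/5]\le\Pr[\gamma^2>\Lambda]+\sum_{j\ge1}2e^{-j^2}\Pr\Bigl[\gamma^2>\frac\Lambda{(j+1)^2}\Bigr]\le\frac{CD}\Lambda .
$$

For (b), $T$ lies in the range of $X$, so $\kappa\le\varepsilon\sup_{v\in T}\|v\|^2\le4\varepsilon\gamma^2$. Theorem 3.1 gives the claim. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.2.** By scaling, take $\sigma=1$. Let $a_1>a_2>\cdots$ be the sorted values of $y_i^2$. The minimizer $\beta^*$ keeps the corresponding first $s$ coordinates of $y$.

Given $a_{s+1}$, the $s$ larger values are distributed as i.i.d. $\chi_1^2$ variables conditioned to exceed $a_{s+1}$. The $\chi_1^2$ density satisfies $\Pr[\chi_1^2>a+x]\le e^{-x/2}\Pr[\chi_1^2>a]$. Thus

$$
\Pr[a_s-a_{s+1}>6/s]\le e^{-3}<0.05 .
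$$

For $d\ge Cs$, the number of $i$ with $y_i^2\ge\log(d/s)$ is binomial with mean at least $100s$. By Chebyshev's inequality, $a_{s+1}\ge\log(d/s)$ with probability at least $0.95$.

Let $\beta$ be obtained from $\beta^*$ by keeping the $(s+1)$-th coordinate in place of the $s$-th, and put $v=\beta-\beta^*$. With probability at least $0.9$,

$$
\omega(\beta)^2=a_s-a_{s+1}\le6/s,\qquad\|v\|^2\ge2\log(d/s).
$$

Given $y$, the ratio $\|Pv\|^2/\|v\|^2$ has law $\chi^2_{\tilde n}/\tilde n$. Its median is below $1$, and its density on $[1/2,1]$ is at most $C\sqrt{\tilde n}$. So for an absolute $c_1>0$, the ratio is at most $1-c_1/\sqrt{\tilde n}$ with probability at least $0.4$.

If $\tilde n<c_1^2s^2\log^2(d/s)/9$, it follows that with probability at least $0.36$,

$$
f(\beta)+\tfrac12v^\top Rv<f(\beta^*).
$$

Suppose that on this event $\beta^{(t)}\to\beta^*$. Then $\tilde f_t(\beta^{(t)})\to f(\beta^*)$, while $\tilde f_t(\beta)$ tends to the smaller number on the left. This contradicts the minimality of $\beta^{(t)}$. ∎

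**Proof of Theorem 5.3.** Constants in $O(\cdot)$ depend only on $\delta$. We take $K/\sqrt n$ sufficiently small in terms of $\rho$ and $\delta$.

Let $\mathcal S$ be the event that $f$ has a minimizer $\beta^*$ such that, for all $\beta,\beta'\in\operatorname{dom}h$,

$$
|(\beta-\beta^*)^\top(X^\top X-I)(\beta'-\beta^*)|\le\tfrac\rho5\,\omega(\beta)\omega(\beta'),\qquad
\|\beta-\beta^*\|\le3B\sqrt K\,\omega(\beta). \tag{10}
$$

The constant $B=B(\delta)$ is chosen in Step 3. On $\mathcal S$, the theorem follows from Lemma A.1. We show that $\Pr[\mathcal S]\ge1-\delta$ by summing over candidate minimizers, in the manner of a Kac–Rice computation.

*Step 1: Reduction to a finite domain.* Choose increasing finite sets $\mathcal B_j\subset\operatorname{dom}h$ that contain $\bar\beta$, such that the points $(\beta,h(\beta))$ with $\beta\in\bigcup_j\mathcal B_j$ are dense in the graph of $h$. Restricting $h$ to $\mathcal B_j$ does not increase $K$.

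Suppose $\mathcal S$ holds for infinitely many of these restrictions, with minimizers $\beta_j^*$. The values $f(\beta_j^*)$ decrease to $\inf f$. The second inequality in (10) then shows that these minimizers form a Cauchy sequence. Its limit minimizes $f$ by lower semicontinuity. Both inequalities pass to the limit, and they extend to $\operatorname{dom}h$ by density.

By the reverse Fatou lemma, it suffices to treat a finite domain, with $K$ used as an upper bound.

*Step 2: The law of the data around a candidate.* For $x\in\mathbb R^d$, define the identity-design objective

$$
f^0_x(\beta)=\tfrac12\|\bar\beta+x-\beta\|^2+h(\beta).
$$

Fix $b\in\operatorname{dom}h$, and put

$$
\Delta=b-\bar\beta,\qquad\zeta=y-Xb,\qquad S_b=\|\zeta\|^2/n,\qquad x_b=\Delta+X^\top\zeta .
$$

Expanding the squares gives

$$
f(\beta)-f(b)=f^0_{x_b}(\beta)-f^0_{x_b}(b)+\tfrac12(\beta-b)^\top(X^\top X-I)(\beta-b). \tag{11}
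$$

Let $\sigma_b^2=\sigma^2+\|\Delta\|^2/n$, $\eta=1-\sigma^2/\sigma_b^2$ and $A=(I-\Delta\Delta^\top/(n\sigma_b^2))^{1/2}$. Regressing each row of $X$ on the corresponding entry of $\zeta$ gives

$$
X=-\zeta\Delta^\top/(n\sigma_b^2)+X'A,
$$

where $X'$ has the law of $X$ and is independent of $\zeta$. Split $X'$ into its parts along $\zeta$ and orthogonal to $\zeta$. This yields

$$
S_b\sim\sigma_b^2\chi_n^2/n,\qquad x_b\mid S_b\sim\mathcal N\bigl((1-S_b/\sigma_b^2)\Delta,\ S_bA^2\bigr), \tag{12}
$$

$$
X^\top X=\frac{(x_b-\Delta)(x_b-\Delta)^\top}{nS_b}+AG_b^\top G_bA . \tag{13}
$$

Here $G_b\in\mathbb R^{(n-1)\times d}$ has i.i.d. $\mathcal N(0,1/n)$ entries and is independent of $(S_b,x_b)$.

*Step 3: A common reference law.* Let $Q$ be the law of $(S_b,x_b,G_b)$ for $b=\bar\beta$. Under $Q$, we have $S\sim\sigma^2\chi_n^2/n$ and $x\mid S\sim\mathcal N(0,SI)$. Let $\mathcal A$ be the set of triples $(S,x,G)$ with the following properties.

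1. $|S/\sigma^2-1|\le B/\sqrt n$ and $Z_I(x)\le B\sigma\sqrt K$.
2. The objective $f^0_x$ has a unique minimizer $b(x)$, and its normalized error set $\mathcal U^0$ has $\gamma(\mathcal U^0)\le B\sqrt K$.
3. With $A$ the matrix belonging to $b(x)$, all $v,v'\in\mathcal U^0$ satisfy $|v^\top A(G^\top G-\frac{n-1}nI)Av'|\le B^3K/\sqrt n$.

For $B$ large in terms of $\delta$, we have $Q(\mathcal A)\ge1-\delta/2$. Property 1 follows from Chebyshev's and Markov's inequalities. For property 2, condition on a value $S\ge\sigma^2/2$ and apply Theorem 3.1 with the identity design, where Proposition 2.2 gives $D\le11K$. Property 3 follows from (7), because $G$ is independent of $x$ and $\gamma(A\mathcal U^0)\le\gamma(\mathcal U^0)$.

Put $\mathcal A_b=\mathcal A\cap\{b(x)=b\}$. On $\mathcal A_b$, the inequality $f_x^0(b)\le f_x^0(\bar\beta)$ gives $\frac12\|\Delta\|^2\le Z_I(x)\|\Delta\|+h(\bar\beta)$. Hence

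$$
\|\Delta\|=O(\sigma\sqrt K),\qquad\eta=O(K/n). \tag{14}
$$

*Step 4: The candidate events are disjoint and imply $\mathcal S$.* Let $\mathcal G_b$ be the event $(S_b,x_b,G_b)\in\mathcal A_b$. On this event, every $v\in\mathcal U^0$ satisfies $\|v\|\le2B\sqrt K$ and

$$
|\langle x_b-\Delta,v\rangle|\le(Z_I(x_b)+\|\Delta\|)\|v\|=O(\sigma K).
$$

The matrix $\frac{n-1}nA^2-I$ has operator norm at most $\eta+1/n$. By (13) and property 3,

$$
\sup_{v,v'\in\mathcal U^0}|v^\top(X^\top X-I)v'|=O(K/\sqrt n+K^2/n)\le\rho/10 .
$$

Now (11) gives $f(\beta)-f(b)\ge\frac9{10}(f^0_{x_b}(\beta)-f^0_{x_b}(b))$. So $b$ is the unique minimizer of $f$, and (10) holds. In particular, the events $\mathcal G_b$ are disjoint subsets of $\mathcal S$.

*Step 5: Change of measure.* For $b\ne\bar\beta$, put $\xi=\langle x,\Delta\rangle/\|\Delta\|$ and $a=(1-S/\sigma_b^2)\|\Delta\|$. By (12), the log-density of $(S_b,x_b,G_b)$ with respect to $Q$ is

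$$
\frac{n-1}2\log(1-\eta)+\frac{n\eta S}{2\sigma^2}+\frac{\xi^2}{2S}-\frac{(\xi-a)^2}{2S(1-\eta)} .
$$

On $\mathcal A_b$, the first two terms sum to $O(n\eta^2+\sqrt n\,\eta)=O(K/\sqrt n)$. Property 1 and (14) give $|\xi|=O(\sigma\sqrt K)$ and $|a|=O(\sigma\sqrt{K/n})$. So the last two terms also sum to $O(K/\sqrt n)$. For $b=\bar\beta$ the density is $1$. Therefore

$$
\Pr[\mathcal S]\ge\sum_b\Pr[\mathcal G_b]\ge e^{-O(K/\sqrt n)}\sum_bQ(\mathcal A_b)\ge1-\delta . \qquad∎
$$

### A.4 Proof for Section 6

**Proof of Theorem 6.1.** Put $b=2k/n$ and $M=\lceil e^k\rceil$. Then $nb=2k$, and $2400\log k\le nb^2=O(\log k)$. We take $\mathcal C=\{0,c_1,\dots,c_M\}$, with unit vectors $c_j$ chosen below.

Here $\mu=0$, $\sigma=1$ and $\beta^\circ=0$. By (5),

$$
D\le\mathbb E\max_j\frac{\langle z,Xc_j\rangle_+^2}{\|Xc_j\|^2}\le2\log M+2\le3k,
$$

which proves (a).

For (b), define

$$
\ell(w)=\langle y,w\rangle-\tfrac12\|w\|^2-\psi,\qquad
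\psi=\frac{b\|y\|^2}{2(1+b)}-\frac n2\log(1+b),\qquad L_j=e^{\ell(Xc_j)} .
$$

Since $Xc_j\sim\mathcal N(0,bI)$, we have $\mathbb E[L_j\mid y]=1$. Minimizing $f$ is the same as maximizing $\ell(Xc)$ over $c\in\mathcal C$. With probability $1-o(1)$ we have $|\|y\|^2-n|\le\sqrt{n\log k}$, and then $|\psi|=O(\log k)$. We restrict to such $y$.

*Step 1: Choice of $\mathcal C$.* Tilt the law $\mathcal N(0,bI)$ by the density $e^{\ell(w)}$. Under the tilted law,

$$
w=\frac b{1+b}\,y+\sqrt{\frac b{1+b}}\;\xi,\qquad\xi\sim\mathcal N(0,I_n),
$$

$$
\ell(w)=\frac{\|y\|^2}2\Bigl(1-\frac1{(1+b)^2}\Bigr)+\frac{\sqrt b\,\langle y,\xi\rangle}{(1+b)^{3/2}}-\frac{b\|\xi\|^2}{2(1+b)}-\psi .
$$

Let $\xi_1$ be the coordinate of $\xi$ along $y$. With probability $1-o(1)$, the other coordinates have squared norm within $\sqrt{n\log k}$ of $n$. Fix such values. Then $\ell=k+O(\log k)$ at $\xi_1=0$. For $|\xi_1|\le1$, the derivative of $\ell$ in $\xi_1$ is $(1+o(1))\sqrt{2k}$, and $\|w\|\le2\sqrt k$. Hence the event

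$$
\mathcal E=\bigl\{1\le\ell(w)-\log(M/k)\le2,\ \ \|w\|\le2\sqrt k\bigr\}
$$

has tilted probability at least $c/\sqrt k$. Its probability under $\mathcal N(0,bI)$ is therefore at least $c\sqrt k/M$.

Draw independent $g_j\sim\mathcal N(0,I_d)$ and set $c_j=g_j/\|g_j\|$. Given $(X,y)$, the vectors $w_j=\sqrt b\,(XX^\top)^{-1/2}Xg_j$ are i.i.d. $\mathcal N(0,bI)$. So with probability $1-o(1)$, some $w_j$ lies in $\mathcal E$.

With probability $1-o(1)$, all ratios $\|g_j\|/\sqrt d$ and all singular values of $X/\sqrt{bd}$ equal $1+O(\sqrt{n/d})=1+o(k^{-3/2})$. For $w_j\in\mathcal E$, this gives $\|Xc_j-w_j\|=o(1/k)$. Since $\|y\|\le k$, we obtain $\ell(Xc_j)=\ell(w_j)+o(1)$.

A union bound also gives $|\langle c_i,c_j\rangle|\le C\sqrt{k/d}$ for all $i\ne j$, with probability $1-o(1)$. By averaging, we can fix $\mathcal C$ such that

$$
\max_{i\ne j}|\langle c_i,c_j\rangle|\le Ck^{-2},\qquad\Pr\bigl[\max\nolimits_jL_j\ge M/k\bigr]=1-o(1). \tag{15}
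$$

Since $\ell(0)=O(\log k)$, with probability $1-o(1)$ the minimizer is some $c_j$ with $L_j\ge M/k$.

*Step 2: Approximation implies identification.* By (15), chi-square concentration and a union bound, with probability $1-o(1)$,

$$
\langle Xc_i,Xc_j\rangle=2k\,\mathbf 1\{i=j\}+o(k)\qquad\text{for all }i,j .
$$

If $\|\hat\beta-\beta^*\|_X\le\frac13\|\beta^*\|_X$, then $\beta^*$ is the unique $c_j$ maximizing $\langle X^\top X\hat\beta,c_j\rangle$. Two more queries find this maximizer, and we add a final query $Xc_j$ at it. It now suffices to show that an algorithm making at most $n/2+3$ queries asks for $X\beta^*$, with $\beta^*\ne0$, only with probability $o(1)$.

*Step 3: What the queries leave undetermined.* Let $\mathcal F_t$ be generated by $y$, the algorithm's randomness and the first $t$ answers. Let $V_t\subset\mathbb R^d$ and $V_t'\subset\mathbb R^n$ be the spans of the vectors queried so far, and let $\Pi$ denote orthogonal projection.

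Each answer is a linear function of $X$ chosen from the earlier answers. By induction, as in the Gaussian conditioning technique of [17], given $\mathcal F_t$ the matrix $X$ is distributed as a known matrix plus $\Pi_{V_t'^\perp}X'\Pi_{V_t^\perp}$. Here $X'$ is an independent copy of $X$. So $y-Xc_j$ is conditionally Gaussian with covariance $\upsilon\,\Pi_{V_t'^\perp}$, where $\upsilon=b\|\Pi_{V_t^\perp}c_j\|^2\le1$.

For a scalar $G\sim\mathcal N(a,\upsilon)$, direct integration gives

$$
\frac{\mathbb Ee^{-G^2/4}}{(\mathbb Ee^{-G^2/2})^{1/2}}\le\Bigl(\frac{1+\upsilon}{(1+\upsilon/2)^2}\Bigr)^{1/4}\le e^{-\upsilon^2/36}.
$$

Put $L_j(t)=\mathbb E[L_j\mid\mathcal F_t]$. Given $y$, the variable $L_j$ is proportional to $e^{-\|y-Xc_j\|^2/2}$, and at least $n/3$ coordinates remain random. Whenever $\|\Pi_{V_t}c_j\|^2\le1/2$, it follows that

$$
\mathbb E\Bigl[\sqrt{L_j/L_j(t)}\ \Big|\ \mathcal F_t\Bigr]\le e^{-nb^2/432}\le k^{-5}. \tag{16}
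$$

*Step 4: No exposed point is the minimizer.* Say that $j$ is *exposed at time $t$* if $t$ is the first index with $\|\Pi_{V_t}c_j\|^2>1/2$. This event belongs to $\mathcal F_{t-1}$.

Fewer than $4n$ indices are ever exposed. Indeed, by (15), any $4n$ of the vectors $c_j$ have a Gram matrix of norm $1+o(1)$. Their squared projections onto a subspace of dimension at most $n$ therefore sum to at most $(1+o(1))n<2n$.

Each $L_j(t)$ is a nonnegative martingale with mean $1$. By Doob's maximal inequality and a union bound, $L_j(t)\le kM$ for all $j$ and $t$, with probability at least $1-1/k$. By (16) and Markov's inequality,

$$
\Pr\bigl[j\text{ exposed at }t,\ L_j(t-1)\le kM,\ L_j\ge M/k\bigr]\le k^{-4}\Pr[j\text{ exposed at }t].
$$

Summing over $j$ and $t$, the probability that some exposed index has $L_j\ge M/k$ is at most $1/k+4nk^{-4}=o(1)$. Every queried $c_j$ is exposed, and by Step 1 the minimizer has $L_j\ge M/k$ with probability $1-o(1)$. This proves (b). ∎
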